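\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Hiring in Secret Cohorts: The Secretary Problem with Costly Interviews and Several Vacancies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An administrator with $k$ vacancies and commitment power wants the best of $N$ randomly ordered applicants to be among those she hires. She can hire only applicants who complete an interview, which costs them a fraction $c\in(0,1)$ of the job value. Interview results and announcements are public, but hiring decisions may be kept confidential. For $k=1$, Li and Toda obtain a success probability of order $N^{-c}$. We prove that the optimal success probability, in the worst case over abilities, is of order $N^{-\gamma_k}$ with $\gamma_k=1-(1-c)^{1/k}$, up to factors that depend only on $c$. This rate is attained by secretly accepting or rejecting $k$ consecutive interviewees together. If decisions must be disclosed, the exponent remains $c$ for every fixed $k$. We also determine the optimal success probability up to a factor $1+o(1)$ as $k\to\infty$, uniformly in $N$.
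\end{abstract}

\section{Introduction}

How much is a second vacancy worth? An orchestra with two open chairs, or a foundation with several fellowships, has more than one chance to secure the most talented person in its pool. The benchmark for this question is the secretary problem, in which $N$ applicants arrive in random order and each must be accepted or rejected on the spot. When interviews are free, the answer is a constant factor: a second choice raises the limiting probability of obtaining the best applicant from about $0.37$ to about $0.59$ \citep{GM}.

\citet{LT} point out that applicants who bear the cost of an interview will not attend merely to educate the employer. If the cost is a fraction $c$ of the job value, every interviewee must be accepted with probability at least $c$, so every interview risks ending the search. Their full learning equilibrium, for one vacancy, has success probability asymptotic to $\e^{c-1}N^{-c}/\Gamma(2-c)$.

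In this paper we determine how far this power law can be improved when there are $k$ vacancies. As in their model, decisions are immediate and irrevocable, there are no transfers, and each applicant sees all earlier interview results. The obvious extension of their equilibrium accepts each interviewee independently with probability $c$. For fixed $k$ it gains only a factor of order $(\log N)^{k-1}$. With several vacancies, however, an invitation no longer reveals that everyone before was rejected. If the administrator keeps her decisions confidential, she can correlate them.

We show that she should correlate them \emph{positively}. She divides the interviewees into consecutive cohorts of size $k$ and tosses one secret coin for each cohort, accepting all its members with probability $c$ and none otherwise. Each applicant faces the same odds as before, but the risk of losing the vacancies is now run once every $k$ interviews. The success probability is at least $cN^{-\gamma_k}$, where
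\begin{equation}
\gamma_k=1-(1-c)^{1/k}.\label{eq:gamma}
\end{equation}
Our main result is a matching impossibility theorem. Let $\pi_{N,k}$ be the highest success probability that can be guaranteed for all sets of abilities, when the administrator hires only interviewees but may use numerical results, arbitrary secret randomization, and public announcements from a finite set. Then for all $N$ and $k$,
\begin{equation}
cN^{-\gamma_k}\le \pi_{N,k}\le (1-c)^{-1/c}N^{-\gamma_k}.\label{eq:main}
\end{equation}
For $k=1$ this is the exponent of Li and Toda. For small $c$, a second vacancy roughly halves it.

We prove three further results. First, confidentiality is necessary: if past decisions are disclosed, the optimal order for fixed $k$ is $N^{-c}(\log N)^{k-1}$. Second, for fixed $k$ the order $N^{-\gamma_k}$ is attainable even if success requires hiring \emph{all} of the $k$ best applicants. Thus hiring the two best with two vacancies is easier, by a power of $N$, than hiring the best with one. Third, we find $\pi_{N,k}$ up to a factor $1+o(1)$ as $k\to\infty$. When $k\sim\kappa\log N$ with $0<\kappa<c$, it has an explicit positive limit, whereas under disclosure the limit is zero.

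\subsection{Related literature}

The closest work is \citet{LT}. The interview technology, the requirement that interviewees be accepted with probability at least $c$, and the idea of attracting only applicants who beat all previous results are theirs. The choice of correlation among acceptances, which is our subject, does not arise with one vacancy.

Several papers study multiple choices with free interviews. Our objective is that of \citet{GM}; see \citet{CCJ} for optimal thresholds and \citet{GS} for second-order asymptotics. \citet{Vanderbei} considers selecting exactly the $k$ best. \citet{BJS} impose an incentive constraint of another kind, namely that all positions in the queue be equally attractive. In these problems the success probability for fixed $k$ stays bounded away from zero, so there is no exponent for additional vacancies to affect.

Concealing the state of a process to sustain participation is a familiar idea. It appears in \citet{KMP} for exploration by successive agents and in \citet{HKL} for contests. \citet{EM} show that full transparency about the number of school seats is suboptimal. In our setting all the evidence that the administrator collects is public, and only her lotteries are hidden.

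Our upper bound borrows two techniques. The use of Ramsey's theorem to make behavior depend only on comparisons goes back to \citet{MSM} and was applied to optimal stopping by \citet{CDFS}; see also \citet{GST}. Inequality \eqref{eq:border} below is a feasibility condition in the spirit of \citet{Border}.

\section{Model}

We extend the model of \citet{LT} to several vacancies. Throughout, $c\in(0,1)$ is fixed and logarithms are natural.

\paragraph{Agents}
An administrator with $k\ge1$ identical vacancies meets applicants $n=1,\dots,N$, where $N\ge 2$. Their abilities $\theta=(\theta_1,\dots,\theta_N)$ are a uniformly random ordering of a set $A$ of $N$ positive numbers, which the administrator does not know.

\paragraph{Actions}
In period $n$, the administrator either closes the search for good or invites applicant $n$ and makes an announcement $z_n$ from a finite set $Z$. The applicant completes ($a_n=1$) or declines ($a_n=0$) the interview, which produces the output $y_n=a_n\theta_n$. The administrator then irrevocably accepts ($d_n=1$) or rejects ($d_n=0$) him, subject to $\sum_n d_n\le k$. We require $d_n\le a_n$, so that only interviewees are hired. Proposition \ref{prop:blind} treats the case without this requirement.

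\paragraph{Payoffs}
Applicant $n$ maximizes the expectation of $d_n-ca_n$. The administrator \emph{succeeds} if she accepts the applicant with ability $\max A$.

\paragraph{Information}
An invited applicant observes his own ability and the public history
\[
h=(z_1,y_1,\dots,z_{n-1},y_{n-1},z_n).
\]
He learns about earlier decisions only through this history and the fact that he is invited. There are no private messages to applicants before their interviews.

\paragraph{Strategies}
The administrator publicly commits to a \emph{mechanism}. It specifies the set $Z$, the distribution of a private random seed $\omega$ independent of $\theta$, and each of her moves as a function of $\omega$ and the outputs so far. A strategy of applicant $n$ is a function $s_n(h,\theta_n)\in\{0,1\}$.

Let $\Omega(h)$ be the set of seeds for which, given the outputs in $h$, the administrator makes the announcements in $h$ and invites applicant $n$. Let $\Omega^+(h,y)\subset\Omega(h)$ be the set for which she also accepts him if his output is $y$. When $\Pr(\Omega(h))>0$, put
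\[
\sigma(h,y)=\Pr(\Omega^+(h,y))/\Pr(\Omega(h)).
\]
By induction on $n$, history $h$ occurs if and only if $\omega\in\Omega(h)$ and the outputs in $h$ are those that the applicants' strategies prescribe at $\theta$. The second condition does not involve $\omega$. Hence, conditional on $\theta$ and $h$, an applicant who completes the interview is accepted with probability $\sigma(h,\theta_n)$. In particular, his beliefs about other abilities are irrelevant.

An \emph{equilibrium} is a mechanism together with best responses of the applicants: whenever $\Pr(\Omega(h))>0$,
\begin{equation}
s_n(h,y)=1\implies\sigma(h,y)\ge c,\qquad s_n(h,y)=0\implies\sigma(h,y)\le c.\label{eq:IC}
\end{equation}
Its \emph{guarantee} is the infimum over $A$ of its success probability, and $\pi_{N,k}$ is the supremum of the guarantees of all equilibria. Taking the worst case expresses that the administrator knows only that the order is random; if she knew $A$, she could simply ask for $\max A$. The equilibrium of Li and Toda and all those constructed below perform equally well for every $A$.

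\section{Cohort equilibrium}

Call applicant $n$ a \emph{record} if $\theta_n=\max_{i\le n}\theta_i$, and let $I_n$ indicate this event. The $I_n$ are independent with $\Pr(I_n=1)=1/n$ \citep{Renyi}. Write
\[
K_N=\sum_{n=1}^NI_n,\qquad \rho=1-\gamma_k=(1-c)^{1/k}.
\]
The following lemma converts a loss per record into a power of $N$.

\begin{lem}\label{lem:moment}
For every $N\ge1$, we have $\E[\rho^{K_N}]\le N^{-\gamma_k}\le\E[\rho^{K_N-1}]$.
\end{lem}

\begin{proof}
By independence, $\E[\rho^{K_N}]=\prod_{n=1}^N(1-\gamma_k/n)\le\exp(-\gamma_k\sum_{n=1}^N1/n)\le N^{-\gamma_k}$. Since $I_1=1$, Bernoulli's inequality gives
\[
\E[\rho^{K_N-1}]=\prod_{n=2}^N(1-\gamma_k/n)\ge\prod_{n=2}^N(1-1/n)^{\gamma_k}=N^{-\gamma_k}.\qedhere
\]
\end{proof}

Call an applicant a \emph{leader} if he completes the interview and his output exceeds all earlier outputs. Number the leaders in order of arrival. The $b$-th \emph{cohort} consists of leaders $(b-1)k+1,\dots,bk$.

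\begin{defn}
The \emph{cohort mechanism} makes no informative announcements and rejects everyone who is not a leader. For each cohort it privately tosses an independent coin that shows heads with probability $c$. A leader is accepted if and only if the coin of his cohort shows heads. The search closes when $k$ applicants have been accepted.
\end{defn}

\begin{thm}\label{thm:cohort}
The cohort mechanism has an equilibrium in which an invited applicant completes the interview if and only if he is a record. For every $A$, its success probability is
\[
c\E\bigl[(1-c)^{\lfloor(K_N-1)/k\rfloor}\bigr]\ge cN^{-\gamma_k}.
\]
\end{thm}

\begin{proof}
An applicant who cannot become a leader is rejected for sure, so he declines. Consider one who would become a leader in cohort $b$. If any of the first $b-1$ coins shows heads, the search has closed. If they all show tails, the search is open whatever coin $b$ shows, because at most $k-1$ members of cohort $b$ precede him. Thus $\Omega(h)$ is exactly the event that the first $b-1$ coins show tails. It is independent of coin $b$, so $\sigma(h,\theta_n)=c$ and completing the interview is a best response.

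By induction, the leaders are then the records until the search closes. The best applicant is record number $K_N$, and $\lfloor(K_N-1)/k\rfloor$ cohorts precede his own. He is accepted exactly when their coins show tails and his shows heads. This gives the formula. Since $(1-c)^{\lfloor(K_N-1)/k\rfloor}\ge\rho^{K_N-1}$, the inequality follows from Lemma \ref{lem:moment}.
\end{proof}

This equilibrium is full learning in the sense of Li and Toda, and nobody is invited unless a vacancy remains. As in their equilibrium, indifferent applicants attend. Raising the probability of heads slightly makes all incentives strict at an arbitrarily small loss in the exponent.

As long as the coins show tails, the administrator keeps all $k$ vacancies. She can therefore pursue a more demanding objective at the same rate.

\begin{prop}\label{prop:all}
Fix $k$. There are equilibria in which, for every $A$, all of the $k$ best applicants are accepted with probability at least
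\[
\left(\frac{1-c}{\e(k+1)}-o(1)\right)N^{-\gamma_k}\qquad(N\to\infty).
\]
\end{prop}

\begin{proof}
Let $t=\lfloor N/(k+1)\rfloor\ge1$. Run the cohort mechanism for $t$ periods. Afterwards accept every applicant whose output exceeds $\max_{n\le t}y_n$, closing the search when the vacancies are filled. Incentives in the first phase are unchanged. In the second, an invited applicant attends exactly when he beats this benchmark.

Let $F$ be the event that the $k$ best applicants arrive after period $t$ and the $(k+1)$-th best arrives by period $t$. Then
\[
\Pr(F)=\frac tN\prod_{i=0}^{k-1}\frac{N-t-i}{N-1-i}\to\frac1{k+1}\left(\frac k{k+1}\right)^k\ge\frac1{\e(k+1)}.
\]
The $k$ best are accepted if $F$ occurs and the first $\lceil K_t/k\rceil$ coins show tails. The event $F$ is independent of the coins and of the relative order of the first $t$ applicants. Finally, $\E[(1-c)^{\lceil K_t/k\rceil}]\ge(1-c)\E[\rho^{K_t-1}]\ge(1-c)N^{-\gamma_k}$ by Lemma \ref{lem:moment}.
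\end{proof}

\section{Optimality of the cohort rate}

The administrator has many other options. She could let cohorts overlap, adapt her lotteries to the results, release partial information, or attract only applicants in a chosen range of abilities. We now show that these options improve the guarantee by at most a factor depending on $c$. The longer proofs are in Appendix \ref{sec:proofs}.

The first step removes numerical information from the applicants' behavior. Say that an equilibrium is \emph{ordinal on $A$} if, whenever $\theta_n$ and the nonzero outputs in $h$ are distinct elements of $A$, the action $s_n(h,\theta_n)$ depends only on $n$, the announcements, the periods with nonzero output, and the relative order of those outputs and $\theta_n$. The administrator's own moves are not restricted.

\begin{lem}\label{lem:ramsey}
Every equilibrium is ordinal on some set $A$ of $N$ positive integers.
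\end{lem}

\begin{proof}
The theorem of \citet{Ramsey} states that if the $\ell$-element subsets of an infinite set are colored with finitely many colors, then there is an infinite subset all of whose $\ell$-element subsets have the same color. Define a \emph{pattern} of size $\ell$ to consist of a period $n$, announcements $z_1,\dots,z_n$, a set $J\subset\{1,\dots,n-1\}$ of size $\ell-1$, and an ordering of $J\cup\{n\}$. Given a pattern, an $\ell$-element subset of $\mathbb N$ determines an argument $(h,\theta_n)$: assign its elements to $J\cup\{n\}$ in the prescribed order and set the other outputs to zero. Color the subset by the list of resulting actions over the finitely many patterns of size $\ell$. Apply Ramsey's theorem successively for $\ell=1,\dots,N$, and take $N$ elements of the resulting infinite set.
\end{proof}

Fix a set $A$ on which the equilibrium is ordinal, and rank its elements from $1$ (best) to $N$. Let $L$ be the number of leaders in the play and $R_1>\dots>R_L$ their ranks, with $R_0=N+1$. If $R_L>1$, continue the sequence artificially: using independent randomness, draw $R_{j+1}$ uniformly from $\{1,\dots,R_j-1\}$ until rank $1$ is reached. Write $R=(R_1,\dots,R_K)$ for the completed sequence, so that $R_K=1$ and $L\le K$. Success requires $L=K$. Let $D_j$ indicate that the $j$-th leader exists and is accepted.

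The second step shows that the administrator cannot influence the distribution of $R$, and that the incentive constraints survive conditioning on all of $R$, including its future.

\begin{lem}\label{lem:chain}
If the equilibrium is ordinal on $A$, then $K$ has the same distribution as $K_N$, and for every $j\ge1$,
\begin{equation}
\E[D_j\mid R]\ge c\Pr(L\ge j\mid R).\label{eq:condIC}
\end{equation}
\end{lem}

The last step asks how long $k$ vacancies can support these constraints. Define $\psi:[0,\infty)\to(0,1]$ by $\psi(x)=1$ for $x\le1/c$ and
\begin{equation}
\psi\left(\frac1c+m+f\right)=\frac{(1-c)^{m+1}}{1-c+cf}\qquad(m=0,1,2,\dots,\quad 0\le f\le1).\label{eq:psi}
\end{equation}
This function is continuous and nonincreasing. The inequalities $(1-c)^{1-f}\le1-c+cf\le1$ and $1/c>1$ give
\begin{equation}
(1-c)^x\le\psi(x)\le(1-c)^{x-1/c}.\label{eq:psibound}
\end{equation}

\begin{lem}\label{lem:capacity}
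If \eqref{eq:condIC} holds for all $j$, then $\Pr(L=K\mid R)\le\psi(K/k)$.
\end{lem}

\begin{proof}
Let $S_i=\E[(L-i)^+\mid R]=\sum_{j>i}\Pr(L\ge j\mid R)$. The leaders after the $i$-th receive at most $k$ jobs in total and at most one each. Therefore
\begin{equation}
\sum_{j>i}D_j\le\min\{k,(L-i)^+\}=(L-i)^+-(L-i-k)^+.\label{eq:border}
\end{equation}
Taking conditional expectations and using \eqref{eq:condIC}, we get $cS_0\le k$ and $cS_i\le S_i-S_{i+k}$. Thus $S_{i+k}\le(1-c)S_i$, and for every integer $\ell\ge0$ with $\ell k<K$,
\[
(K-\ell k)\Pr(L=K\mid R)\le S_{\ell k}\le\frac kc(1-c)^\ell.
\]
If $K/k\le1/c$ there is nothing to prove. Otherwise write $K/k=1/c+m+f$ and take $\ell=m+1$, for which $c(K/k-\ell)=1-c+cf>0$.
\end{proof}

\begin{thm}\label{thm:upper}
For all $N\ge2$, $k\ge1$, and $c\in(0,1)$,
\begin{equation}
\pi_{N,k}\le\E[\psi(K_N/k)]\le(1-c)^{-1/c}N^{-\gamma_k}.\label{eq:upper}
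\end{equation}
The same bounds hold for the success probability of any equilibrium at any set $A$ on which it is ordinal.
\end{thm}

\begin{proof}
At such a set, Lemmas \ref{lem:chain} and \ref{lem:capacity} bound the success probability by $\Pr(L=K)\le\E[\psi(K_N/k)]$. By Lemma \ref{lem:ramsey}, every equilibrium has such a set. The second inequality follows from \eqref{eq:psibound} and Lemma \ref{lem:moment}.
\end{proof}

Theorems \ref{thm:cohort} and \ref{thm:upper} prove \eqref{eq:main}. They also show that the order in Proposition \ref{prop:all} is optimal, since the $k$ best applicants include the best.

The improvement over $N^{-c}$ relies on confidentiality. Call a mechanism \emph{transparent} if each announcement $z_n$ with $n\ge2$ includes the decision $d_{n-1}$. Let $\pi^{\mathrm{tr}}_{N,k}$ be the supremum of the guarantees of equilibria with transparent mechanisms.

\begin{prop}\label{prop:transparent}
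Let $B_N$ be a sum of independent Bernoulli variables with means $c/2,c/3,\dots,c/N$. Then
\[
c\Pr(B_N<k)\le\pi^{\mathrm{tr}}_{N,k}\le\Pr(B_N<k).
\]
In particular, $\pi^{\mathrm{tr}}_{N,k}=\Theta\bigl(N^{-c}(\log N)^{k-1}\bigr)$ for fixed $k$ and $c$.
\end{prop}

By contrast, the restriction to hiring interviewees, which Li and Toda do not impose, has no effect on the order of the optimal guarantee for fixed $k$.

\begin{prop}\label{prop:blind}
If applicants who decline the interview may also be accepted, the guarantee of every equilibrium is at most $\E[\psi(K_N/k)]+k/(cN)$.
\end{prop}

\section{Asymptotic behavior}

The bounds \eqref{eq:main} differ by a constant factor, and we do not determine the optimal constant for fixed $k\ge2$. When $k$ is large, however, the first inequality in \eqref{eq:upper} is asymptotically an equality, however small its two sides may be.

\begin{thm}\label{thm:sharp}
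For every $c\in(0,1)$,
\[
\lim_{k\to\infty}\ \inf_{N\ge2}\ \frac{\pi_{N,k}}{\E[\psi(K_N/k)]}=1.
\]
\end{thm}

The construction explains the shape of $\psi$. The last $k/c$ or so leaders can be accepted independently with probability $c$ without exhausting the vacancies. Each full cohort before them costs a factor $1-c$. A single intermediate cohort, which combines a common coin with individual coins, accounts for the fractional part $f$ in \eqref{eq:psi}.

\begin{cor}\label{cor:log}
If $N\to\infty$ and $k/\log N\to\kappa\in(0,\infty)$, then $\pi_{N,k}\to\psi(1/\kappa)>0$. If moreover $\kappa<c$, then $\pi^{\mathrm{tr}}_{N,k}\to0$.
\end{cor}

\begin{proof}
By Chebyshev's inequality, $K_N/\log N\to1$ and $B_N/\log N\to c$ in probability. Since $\psi$ is bounded and continuous, the claims follow from Theorem \ref{thm:sharp} and Proposition \ref{prop:transparent}.
\end{proof}

Table \ref{tab:gamma} shows the size of the improvement for a few vacancies. Under disclosure, every entry would equal the first one in its row. For an example with many vacancies, take $c=1/2$ and $k\sim\frac14\log N$. The optimal guarantee then tends to $\psi(4)=1/4$ with confidential decisions and to zero with disclosed ones.

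\begin{table}[htb]
\centering
\begin{tabular}{lcccc}
\hline
 & $k=1$ & $k=2$ & $k=3$ & $k=5$\\
\hline
$c=0.1$ & 0.100 & 0.051 & 0.035 & 0.021\\
$c=0.5$ & 0.500 & 0.293 & 0.206 & 0.129\\
$c=0.9$ & 0.900 & 0.684 & 0.536 & 0.369\\
\hline
\end{tabular}
\caption{The optimal exponent $\gamma_k$.}\label{tab:gamma}
\end{table}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:chain}}

Set $R_j=1$ for $j>K$. Let $T_j$ be the sequence of outputs up to and including that of the $j$-th leader if $L\ge j$, and the entire sequence of outputs otherwise; $T_0$ is empty. Let $\mathcal F_j$ be generated by $\omega$, $T_j$, and $R_1,\dots,R_j$. These $\sigma$-fields increase with $j$, and both $D_j$ and $\ind\{L\ge j\}$ are $\mathcal F_j$-measurable. We claim that on $\{R_j>1\}$,
\begin{equation}
\Pr(R_{j+1}=r\mid\mathcal F_j)=\frac1{R_j-1}\qquad(1\le r<R_j).\label{eq:uniform}
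\end{equation}

On $\{L<j\}$ this holds by construction. Suppose $L\ge j$, fix $\omega$ and $T_j$, and call the applicants of ranks $1,\dots,R_j-1$ \emph{strong}. The first strong applicant to complete an interview, if there is one, is leader $j+1$. Take an ordering $\theta$ consistent with $\omega$ and $T_j$, and obtain $\theta'$ by permuting the abilities of the strong applicants among their positions.

Compare the two plays period by period, as long as no strong applicant has completed an interview. If the histories agree so far, the administrator makes the same move. If the current applicant is not strong, he has the same ability in both plays and produces the same output. If he is strong, then in both plays his ability exceeds every output in the history, so by ordinality he takes the same action. Hence $\theta'$ also produces $T_j$, and leader $j+1$ appears in the same period in both plays or in neither. Since all orderings are equally likely, the rank of leader $j+1$ is uniform on $\{1,\dots,R_j-1\}$ given $\omega$, $T_j$, and his existence. If he does not exist, $R_{j+1}$ is uniform by construction. This proves \eqref{eq:uniform}.

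By \eqref{eq:uniform}, we can generate $R$ by scanning $r=N,N-1,\dots,1$ and including each $r$ independently with probability $1/r$. Indeed, given that the next term is at most $r$, it equals $r$ with probability $1/r$. Thus $K$ is distributed as $K_N$.

Now fix a possible value $(r_1,\dots,r_\ell)$ of $R$. If $j>\ell$, both sides of \eqref{eq:condIC} vanish. For $j\le\ell$, let
\[
F=\{L\ge j,\ R_1=r_1,\dots,R_j=r_j\}\in\mathcal F_j.
\]
Repeated use of \eqref{eq:uniform} gives
\begin{equation}
\E\bigl[(D_j-c)\ind_F\ind\{R=(r_1,\dots,r_\ell)\}\bigr]=\E[(D_j-c)\ind_F]\prod_{i=j}^{\ell-1}\frac1{r_i-1}.\label{eq:factor}
\end{equation}
Since $A$ is fixed, nonzero outputs determine ranks. Therefore $F$ is a finite disjoint union of events of the form ``history $h$ occurs and the invited applicant produces output $y>0$,'' in each of which that applicant is leader $j$. Conditional on such an event of positive probability, $D_j$ has mean $\sigma(h,y)$, which is at least $c$ by \eqref{eq:IC}. So \eqref{eq:factor} is nonnegative, which is \eqref{eq:condIC}. \hfill\qedsymbol

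\subsection{Proof of Proposition \ref{prop:transparent}}

Tossing an independent coin with probability $c$ of heads for each record after the first shows that $B_N$ has the mixed binomial distribution $\mathrm{Bin}(K_N-1,c)$.

For the lower bound, accept each leader independently with probability $c$, reject everyone else, disclose all decisions, and close when the vacancies are filled. It is a best response for exactly the records to attend. The best applicant is accepted if fewer than $k$ of the $K_N-1$ earlier records draw heads and he draws heads. This has probability $c\Pr(B_N<k)$.

For the upper bound, take a set $A$ from Lemma \ref{lem:ramsey}. Under transparency, the history seen by leader $j$ determines $D_1,\dots,D_{j-1}$. The argument around \eqref{eq:factor} therefore remains valid when $F$ also prescribes these values, and it yields
\[
\Pr(D_j=1\mid R,\ L\ge j,\ D_1,\dots,D_{j-1})\ge c.
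\]
Put $D'_j=D_j$ if $L\ge j$ and $D'_j=1$ otherwise. Then $\Pr(D'_j=1\mid R,D'_1,\dots,D'_{j-1})\ge c$. Generating these variables successively from independent uniform variables shows that, given $R$, the sum $\sum_{j<K}D'_j$ stochastically dominates $\mathrm{Bin}(K-1,c)$. Success requires this sum to be less than $k$, so it has probability at most $\Pr(B_N<k)$.

Finally, with $w_n=c/(n-c)$,
\[
\Pr(B_N=j)=\prod_{n=2}^N\left(1-\frac cn\right)\sum_{2\le n_1<\dots<n_j\le N}w_{n_1}\cdots w_{n_j}.
\]
The product is $\Theta(N^{-c})$ by Lemma \ref{lem:moment} with $k=1$. Since $\sum_{n=2}^Nw_n\sim c\log N$ and $\sum_nw_n^2<\infty$, the sum is asymptotic to $(c\log N)^j/j!$ for fixed $j$. Adding over $j<k$ completes the proof. \hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop:blind}}

Call the acceptance of an applicant who declines \emph{blind}. Declining yields a nonnegative payoff, so the first implication in \eqref{eq:IC} still holds, and it is the only one used in Theorem \ref{thm:upper}. Hence, at any set on which the equilibrium is ordinal, the best applicant is interviewed and accepted with probability at most $\E[\psi(K_N/k)]$. It remains to bound the probability that he is accepted blindly.

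Fix $\epsilon>0$. In the proof of Lemma \ref{lem:ramsey}, let the color also list the numbers $\lfloor\Pr(\Omega^+(h,0))/\epsilon\rfloor$, and take the resulting set $A$. Fix a period $n$. For an ordering $\theta'$ of $A$, let $\theta$ be the ordering in which applicant $n$ is best and the others have the same relative order as in $\theta'$. For each sequence of announcements in $Z^n$, the applicants' strategies generate histories $h$ at $\theta$ and $h'$ at $\theta'$. These have the same periods of nonzero output and the same relative order of outputs, so
\[
\Pr(\Omega^+(h,0))\le\Pr(\Omega^+(h',0))+\epsilon.
\]
At $\theta'$, a seed in $\Omega^+(h',0)$ produces the history $h'$, and applicant $n$ is then either interviewed or accepted blindly. Summing over announcements gives
\[
\Pr(n\text{ accepted blindly}\mid\theta)\le\Pr(n\text{ interviewed or accepted blindly}\mid\theta')+|Z|^N\epsilon.
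\]
The map $\theta'\mapsto\theta$ is $N$-to-one onto the orderings in which $n$ is best. Averaging over $\theta'$ and summing over $n$, we find that the best applicant is accepted blindly with probability at most $\E[Y]/N+|Z|^N\epsilon$, where $Y$ counts interviews and blind acceptances. Each interview leads to acceptance with probability at least $c$, so $c\E[Y]\le\E[\sum_nd_n]\le k$. Since $\epsilon$ is arbitrary, the claim follows. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:sharp}}

By Theorem \ref{thm:upper}, it suffices to construct suitable equilibria. Fix $0<\delta\le(1-c)/3$ and assume $k\ge1/\delta$. Put
\[
\bar x=1+\frac1c,\qquad x_n=\frac1k\sum_{i=n}^NI_i,\qquad \hat x_n=\frac1k\log\frac Nn+2\delta.
\]
Here $x_n$ is the number of records from period $n$ on, in units of $k$, and $\hat x_n$ is a cautious forecast of it.

The first cohort whose first member arrives in a period $n$ with $\hat x_n\le\bar x$ is called \emph{pivotal}. Earlier cohorts are \emph{ordinary}. For this period $n$, set
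\[
p=\min\{c,\ c(\bar x-\hat x_n)\}\in[0,c],\qquad u=\frac{c-p}{1-p}.
\]
Then $u+(1-u)p=c$, and the definition of $\psi$ gives
\begin{equation}
1-u=\frac{1-c}{1-p}=\psi(\hat x_n).\label{eq:pivot}
\end{equation}
The mechanism uses the following private and independent coins.
\begin{enumerate}
\item Each ordinary cohort has a common coin with probability $c$ of heads.
\item The pivotal cohort has a common coin with probability $u$ of heads, and each of its members has an individual coin with probability $p$ of heads.
\item Each subsequent leader has an individual coin with probability $c$ of heads.
\end{enumerate}
Call applicant $i$ \emph{late} if $i>N/k$. A leader is accepted if he is late or if a coin attached to him or to his cohort shows heads. Everyone else is rejected, there are no informative announcements, and the search closes after $k$ acceptances.

\begin{lem}
This mechanism has an equilibrium in which exactly the invited records complete the interview.
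\end{lem}

\begin{proof}
Applicants who cannot become leaders decline. An invited late applicant who can become a leader is accepted for sure. Consider a potential leader who is not late, so that none of his predecessors is late. The type of his cohort and the relevant coin probabilities are determined by the public history. If his cohort is ordinary or pivotal, then as in Theorem \ref{thm:cohort} he is invited exactly when the coins of all earlier cohorts show tails. He is therefore accepted with conditional probability $c$ or $u+(1-u)p=c$. If he comes after the pivotal cohort, his individual coin is independent of his being invited, and the probability is again $c$.
\end{proof}

Let $W=\{n\in\{1,\dots,N\}:\log(N/n)\le\bar xk\}$. Let $G$ be the event that
\begin{equation}
\left|x_n-\frac1k\log\frac Nn\right|\le\delta\quad\text{for all }n\in W\label{eq:good}
\end{equation}
and that the number of late records lies between $1$ and $c\delta k/2$. Since $\E[\psi(K_N/k)]$ can be very small, we need $G$ to be likely even after weighting by $\psi$.

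\begin{lem}\label{lem:good}
As $k\to\infty$, we have $\E[\psi(K_N/k)\ind_G]/\E[\psi(K_N/k)]\to1$ uniformly in $N$.
\end{lem}

\begin{proof}
Let $Q$ be the probability measure with density $\rho^{K_N}/\E[\rho^{K_N}]$. By \eqref{eq:psibound},
\[
\E[\psi(K_N/k)(1-\ind_G)]\le(1-c)^{-1/c}\,(1-Q(G))\,\E[\psi(K_N/k)],
\]
so it suffices to show that $Q(G)\to1$ uniformly. Under $Q$, the $I_i$ are independent and
\[
\frac\rho i\le Q(I_i=1)=\frac{\rho}{i-\gamma_k}\le\frac1i.
\]
We have $\log(N/n)\le\sum_{i=n}^N1/i\le1+\log(N/n)$ and $k\gamma_k\le-\log(1-c)$. Hence for $n\in W$, the $Q$-mean of $kx_n$ differs from $\log(N/n)$ by at most $1-\bar x\log(1-c)$, which is less than $\delta k/2$ for large $k$. The variances of the $I_i$ with $i\in W$ add up to at most $1+\bar xk$. Kolmogorov's maximal inequality, applied to sums running backward from $N$, shows that for large $k$, condition \eqref{eq:good} fails with $Q$-probability at most $4(1+\bar xk)/(\delta k)^2$.

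The number of late records has $Q$-mean at most $1+\log k$, so it exceeds $c\delta k/2$ with $Q$-probability at most $2(1+\log k)/(c\delta k)$. If $N<k$, applicant $1$ is a late record. If $N\ge k$, then $\sum_{N/k<i\le N}1/i\ge\log(k/2)$, so the $Q$-probability of no late record is at most $(k/2)^{-\rho}\le(k/2)^{-(1-c)}$. All these bounds tend to zero and do not depend on $N$.
\end{proof}

\begin{lem}\label{lem:onG}
Conditional on any ordering in $G$, the success probability is at least
\[
\left(1-\frac4{c^2\delta^2k}\right)\psi(K_N/k+3\delta).
\]
\end{lem}

\begin{proof}
We first show that on $G$, for every period $n$,
\begin{align}
\hat x_n\le\bar x&\implies x_n+\delta\le\hat x_n\le x_n+3\delta,\label{eq:near}\\
\hat x_n>\bar x&\implies x_n+3\delta>\bar x.\label{eq:far}
\end{align}
For $n\in W$, both follow from \eqref{eq:good}. If $n\notin W$, then $\hat x_n>\bar x$ and $N\e^{-\bar xk}>1$. The least element $n_1$ of $W$ is then at most $2N\e^{-\bar xk}$, so $x_n\ge x_{n_1}\ge\bar x-(\log2)/k-\delta>\bar x-3\delta$.

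Assign cohorts and coins to all $K_N$ records as if the search never closed. The last, possibly incomplete, cohort starts in a period with $x_n\le1$. Since $1+3\delta<\bar x$, implication \eqref{eq:far} shows that a pivotal cohort exists. From now on let $n$ be its first period and $m$ the number of ordinary cohorts, so that $K_N/k=m+x_n$.

By \eqref{eq:pivot} and \eqref{eq:near}, all common coins show tails with probability
\begin{equation}
(1-c)^m\psi(\hat x_n)\ge(1-c)^m\psi(x_n+3\delta)=\psi(K_N/k+3\delta).\label{eq:tails}
\end{equation}
The equality is trivial if $m=0$. If $m\ge1$, applying \eqref{eq:far} to the first period of the preceding cohort gives $x_n+1+3\delta>\bar x$, that is, $x_n+3\delta>1/c$. The equality then follows because $\psi(x+1)=(1-c)\psi(x)$ for $x\ge1/c$.

Let $H$ be the number of individual coins showing heads. If $x_n\ge1$, then by \eqref{eq:near} its mean is
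\[
k\bigl(p+c(x_n-1)\bigr)\le k\bigl(1-c(\hat x_n-x_n)\bigr)\le(1-c\delta)k.
\]
If $x_n<1$, its mean is at most $ck\le(1-c\delta)k$. In either case its variance is at most $k$. By Chebyshev's inequality, $H\le(1-c\delta/2)k$ with probability at least $1-4/(c^2\delta^2k)$, independently of the common coins.

Suppose this bound on $H$ holds and all common coins show tails. There are at most $c\delta k/2$ late records, so at most $k$ records qualify for acceptance, and all of them are accepted. Since some record is late, so is the last record, who is the best applicant. Together with \eqref{eq:tails}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By \eqref{eq:psi}, the function $\log\psi$ is Lipschitz with constant $c/(1-c)$. Lemmas \ref{lem:good} and \ref{lem:onG} therefore give
\[
\liminf_{k\to\infty}\ \inf_{N\ge2}\ \frac{\pi_{N,k}}{\E[\psi(K_N/k)]}\ge\exp\left(-\frac{3c\delta}{1-c}\right).
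\]
Let $\delta\to0$. The ratio is at most $1$ by Theorem \ref{thm:upper}.
\end{proof}

\end{document}
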